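\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{natbib}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\t{{\mathrm{\scriptscriptstyle T}}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cI{\mathcal{I}}
\def\cx{\le_{\mathrm{cx}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}

\title{Blind block selector: A sharp threshold for block-selection models with unknown groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block selection in multi-response regression is usually studied with the covariate groups and the response groups given. We determine how many observations are needed when neither grouping is known and the blocks are dense. Consider $N$ variables in a fixed number of groups, which may be correlated with one another. We prove that the smallest attainable fraction of misplaced variables is $\exp\{-(\cI+o(1))n^2/N\}$, where $\cI$ is an explicit function of the group sizes and the Frobenius norms of the covariance blocks. When $\cI>0$, consistent recovery is therefore possible exactly when $n/\sqrt N\to\infty$, and exact recovery has a sharp threshold at $n=\sqrt{N\log N/\cI}$. A polynomial-time selector that knows only the numbers of groups attains these limits, including for non-Gaussian data. The lower bound holds for random within-group rotations of every well-conditioned, standardized Gaussian model. With uncorrelated covariate groups, the same threshold governs recovery of the support of the coefficient matrix, although a typical non-zero coefficient is then far smaller than its standard error.
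\end{abstract}

\section{Introduction}
Many studies record thousands of covariates and thousands of responses on a few hundred subjects. The effects in such data may be organized in groups, with a set of covariates acting on a set of responses through many small coefficients. Methods that exploit this organization ordinarily take the groups as an input. In the following two examples, the groups are themselves the object of the study.

\begin{itemize}
\item[] \textbf{Example 1. Genetic regulation}
\item[] In expression studies, the covariates are genetic variants and the responses are expression levels. One looks for a set of variants and a set of genes with a large aggregate association. These sets are not known beforehand, and they need not contain any pair that is significant on its own \citep{dewaskar}.
\item[] \textbf{Example 2. Temperature and precipitation}
\item[] Annual temperature in one region can be associated with precipitation in another. The variables are measurements at many locations, and the boundaries of the relevant regions have to be learned from the records \citep{dewaskar}.
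\end{itemize}

We start from the block-selection model of \citet{liang},
\begin{equation}\label{eq model}
(Y_1,\dots,Y_J)=(X_1,\dots,X_K)
\begin{pmatrix}B_{11}&\cdots&B_{1J}\\ \vdots&\ddots&\vdots\\ B_{K1}&\cdots&B_{KJ}\end{pmatrix}
+(E_1,\dots,E_J).
\end{equation}
There are $n$ observations, $P$ covariates and $Q$ responses, and the errors are uncorrelated with the covariates. The indicator $\Delta_{kj}$ equals 1 if $B_{kj}\ne0$ and 0 otherwise. In this paper the columns of $X$ and of $Y$ arrive in an unknown order, so both groupings must be found together with $\Delta$. We call this \emph{blind block selection}.

Put $N=P+Q$, and suppose that each non-zero block is dense and explains a fixed share of the variance of its responses. If the groups are known, the sizes of the cross-covariance blocks can be estimated as soon as $n\to\infty$. A single coefficient, however, is of order $N^{-1/2}$, so entrywise screening needs $n$ of order at least $N$. We show that the blind problem is solved at the scale $\sqrt{N\log N}$, and we find the exact constant.

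A special case illustrates the result. Let the design and the errors be white and Gaussian, let all groups have size $p$, and let the non-zero blocks have independent $N(0,\theta/p)$ entries, with responses scaled to unit variance. Let $d\ge1$ be the smallest Hamming distance between two rows or two columns of $\Delta$. Then the support of $B$ can be recovered exactly above, and cannot be recovered below,
\begin{equation}\label{eq headline}
n_*=\frac4\theta\sqrt{\frac{p\log N}{d}} .
\end{equation}

\subsection{Related work}
The multivariate sparse group lasso \citep{li}, the sequential canonical correlation search \citep{luo} and the non-zero block selector \citep{liang} all require the groups. The last of these scores each block by an adjusted $R^2$, which suggested the present use of squared correlations. Sums of squared correlations between two sets of variables go back to \citet{escoufier}.

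Closest to our problem is \citet{dewaskar}, who search for unknown pairs of sets by iteratively testing aggregate squared correlations. The asymptotic theory they report has $n$ growing faster than $\max(P^2,Q^2)$, and they leave the high-dimensional regime open. Other work recovers groups of variables by thresholding the sample covariance \citep{devijver}, which needs visible entries, or assumes that the covariance is constant on blocks \citep{berthet,bunea}. Our blocks may have tiny entries with arbitrary signs. \citet{kammoun} cluster independent points by their covariances, whereas the objects clustered here are dependent variables. The scale $n\asymp\sqrt N$ is familiar from testing and estimating one quadratic functional of a regression \citep{verzelen,dicker,kong}.

Our results have the form of the exact recovery threshold of \citet{abbe} and the error exponent of \citet{zhang} for stochastic block models. We borrow the standard scheme of a spectral start followed by Lloyd-type iterations \citep{lei,lu,ndaoud}. The lower bounds in that literature use an explicit likelihood. Ours is an integral over a product of orthogonal groups. Nor can the Gram matrices of the groups be replaced by Gaussian matrices, since that approximation holds in total variation only for $n=o(N^{1/3})$ \citep{jiang,bubeck}.

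\subsection{Contributions and organization of the paper}
First, we introduce the blind block selector (BBS) and prove that it misplaces a fraction at most $\exp\{-(\cI-o(1))n^2/N\}$ of the variables. The groups need not be independent, and the pattern of non-zero blocks is unrestricted.

Second, we prove that no procedure has a better exponent. This is the main result. The bound holds for each model separately, after random rotations within its groups. Its proof gives an explicit bound on the likelihood ratio for exchanging two variables, through a local limit theorem for a $2\times2$ corner of the Gram matrices.

Section 2 presents the model, the selector and the upper bound. Section 3 gives the lower bound, the resulting thresholds and two explicit cases. Section 4 concludes and lists what is not covered. The proofs are in the Appendix.

\section{Model and Selector}
Subsection 2.1 states the assumptions and defines $\cI$. Subsection 2.2 studies the matrix of squared correlations, and Subsection 2.3 builds the selector from it.

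We write $\|\cdot\|$ for the Euclidean or operator norm, $\langle A,A'\rangle=\tr(A^\t A')$, and $\circ$ for the entrywise product. Limits are taken as $N\to\infty$, and $c,C$ are positive constants that do not depend on $N$. The sample size enters through
\[\nu=n^2/N.\]

\subsection{Block-selection model with unknown groups}
Let $Z=(X,Y)$, with columns $z_1,\dots,z_N\in\mathbb R^n$. The numbers $K$ and $J$ are fixed and known, with $\max(K,J)\ge2$, and $R=K+J$. An unknown labeling $g$ sends the covariates to $\{1,\dots,K\}$ and the responses to $\{K+1,\dots,R\}$. Group $G_a=g^{-1}(a)$ has size $p_a$. We write $a\sim b$ when $a$ and $b$ are distinct covariate labels or distinct response labels. The loss $\err(\hat g)$ is the number of misplaced variables, minimized over renamings of the covariate labels and of the response labels. The case $J=0$, which is variable clustering, is allowed.

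\begin{assumption}\label{as law}
The rows of $Z$ are independent copies of $\Lambda\varepsilon$, where $\Lambda$ is an $N\times N$ matrix. The coordinates of $\varepsilon$ are independent, with mean 0, variance 1 and uniformly bounded sub-Gaussian norms.
\end{assumption}

Let $\Sigma=\Lambda\Lambda^\t$, and let $\Sigma^{ab}$ be its $G_a\times G_b$ block.

\begin{assumption}\label{as cov}
The eigenvalues of $\Sigma$ lie in $[1/\tau,\tau]$ for a constant $\tau$, and
\[p_a/N\to\pi_a>0,\qquad \tr\Sigma^{aa}/p_a\to1,\qquad \|\Sigma^{ab}\|_F^2/N\to\Gamma_{ab}.\]
\end{assumption}

The $R\times R$ matrix $\Gamma$ is positive definite. Indeed, for $A=\diag(w_{g(i)})$ we have $w^\t\Gamma w=\lim\tr\{(A\Sigma)^2\}/N\ge\tau^{-2}\sum_a\pi_aw_a^2$. Define the \emph{profile} $D_a\in\mathbb R^R$ of group $a$ by
\[D_{ab}=\Gamma_{ab}/\pi_a-\mathbf 1\{a=b\}.\]
For standardized variables, $D_{ab}$ is the average total squared correlation between a member of $G_a$ and the other variables in $G_b$. The quantity that governs the problem is
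\begin{equation}\label{eq I}
\cI=\frac1{16}\min_{a\sim b}\,(D_a-D_b)^\t\,\Gamma^{-1}(D_a-D_b).
\end{equation}

Let $S$ be $\Sigma\circ\Sigma$ with its diagonal set to zero. Let $\bar S$ be the symmetric block-constant matrix with entries $\bar S_{il}=D_{g(i)g(l)}/(N\pi_{g(l)})$.

\begin{assumption}[Dense blocks]\label{as dense}
\[\max_i|\Sigma_{ii}-1|\to0,\qquad \max_{i,b}\Big|\sum_{l\in G_b}S_{il}-D_{g(i)b}\Big|\to0,\qquad \|S-\bar S\|\to0 .\]
\end{assumption}

Assumption \ref{as dense} says that the squared correlations are spread evenly over each block. It places no condition on signs. The next result shows that it holds for a generic choice of coordinates within the groups.

\begin{prop}\label{prop generic}
Let $\Sigma$ satisfy Assumption \ref{as cov}. Let $O=O_1\oplus\dots\oplus O_R$, where the $O_a$ are independent Haar orthogonal matrices acting on the coordinates $G_a$. Then $O^\t\Sigma O$ satisfies Assumption \ref{as cov} with the same $\pi$ and $\Gamma$, and it satisfies the three limits of Assumption \ref{as dense} in probability.
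\end{prop}

\subsection{Squared correlation measure}
An unbiased estimator of $S$ is given by $\hat S_{ii}=0$ and
\[\hat S_{il}=\frac1{n(n-1)}\sum_{s\ne t}Z_{si}Z_{sl}Z_{ti}Z_{tl},\qquad i\ne l .\]
The sample covariance is consistent in operator norm only when $n/N\to\infty$. The matrix $\hat S$ needs far fewer observations.

\begin{prop}\label{prop norm}
Under Assumption \ref{as law}, if $\|\Sigma\|\le\tau$ and $\nu\ge25$, then
\[\E\|\hat S-S\|\le C\Big(\frac{\log\nu}{\sqrt\nu}+\sqrt{\frac{\log^3N}{n}}\Big).\]
\end{prop}

From now on we take $\nu\le\log^2N$. This costs nothing, because exact recovery occurs earlier and surplus rows can be discarded. For a labeling $g'$, define the empirical profile $T_i(g')\in\mathbb R^R$ of variable $i$ by $T_{ib}(g')=\sum_{l:\,g'(l)=b}\hat S_{il}$. At the true labeling, its tails are no heavier than those of a Gaussian vector with covariance $2\Gamma/\nu$.

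\begin{prop}\label{prop tail}
Suppose that Assumptions \ref{as law}--\ref{as dense} hold and $\nu\to\infty$. For fixed $w\ne0$ and $x>0$, uniformly in $i$,
\[\P\big\{w^\t(T_i(g)-D_{g(i)})\ge x\big\}\le\exp\Big\{-\frac{\nu x^2}{4\,w^\t\Gamma w}+o(\nu)\Big\}.\]
\end{prop}

\subsection{The selector and its performance}
For a labeling with groups $G'_a$, define the plug-in estimates
\begin{equation}\label{eq plug}
\hat D_{ab}=\frac1{|G'_a|}\sum_{i\in G'_a,\,l\in G'_b}\hat S_{il},\qquad
\hat\Gamma_{ab}=\frac{|G'_a|}N\big(\hat D_{ab}+\mathbf 1\{a=b\}\big).
\end{equation}

\begin{algorithm}[h]
\caption{Blind block selector}\label{alg}
\textbf{Input:} $X$, $Y$, $K$, $J$.
\begin{enumerate}
\item Compute a best rank-$R$ approximation of $\hat S$. Cluster its covariate rows into $K$ classes and its response rows into $J$ classes, using a constant-factor approximation to $k$-means. Call the result $g^0$.
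\item Compute $\hat D$ and $\hat\Gamma$ from $g^0$ by \eqref{eq plug}.
\item For $t=1,\dots,\lceil\log_2N\rceil$, let $g^t(i)$ minimize
\[(T_i(g^{t-1})-\hat D_a)^\t\,\hat\Gamma^{-1}(T_i(g^{t-1})-\hat D_a)\]
over the labels $a$ of the same type as $i$. Call the last iterate $\hat g$.
\item Recompute $\hat\Gamma$ from $\hat g$, and set $\hat\Delta_{kj}=\mathbf 1\{\hat\Gamma_{k,K+j}>\nu^{-1/4}\}$.
\end{enumerate}
\textbf{Output:} $\hat g$ and $\hat\Delta$.
\end{algorithm}

The selector runs in polynomial time. In Step 1, for example, the best choice of centers among the rows themselves is a 2-approximation. If a class is empty or $\hat\Gamma$ is singular, the output may be arbitrary.

\begin{thm}\label{thm upper}
Suppose that Assumptions \ref{as law}--\ref{as dense} hold, $\cI>0$ and $\nu\to\infty$. For every $\epsilon>0$, the BBS satisfies
\[\P\big\{\err(\hat g)\le Ne^{-(\cI-\epsilon)\nu}\big\}\to1 .\]
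\end{thm}

\begin{remark}
The variances need not be known. They can be estimated from $\lceil n/\log n\rceil$ rows. Conditionally on these rows, the remaining rescaled rows satisfy Assumptions \ref{as law}--\ref{as dense} with the same $\Gamma$, so the exponent is unchanged.
\end{remark}

\section{Optimality under various situations}
This section shows that the exponent $\cI$ cannot be improved. We then derive the thresholds for the groups and for the blocks, and evaluate them in two cases.

\subsection{Lower bound for every model}
Take any $\Sigma$ that satisfies Assumption \ref{as cov} with $\tr\Sigma^{aa}=p_a$ for every $a$. Any correlation matrix meets this trace condition. The \emph{rotated model} generated by $\Sigma$ is defined as follows. Draw $O$ as in Proposition \ref{prop generic}, draw $n$ rows from $N(0,O^\t\Sigma O)$, and permute the covariates and the responses uniformly at random. The statistician knows $\Sigma$, but not $O$ or the permutations.

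The rotation replaces $B_{kj}$ by $O_k^\t B_{kj}O_{K+j}$. It preserves $\Delta$, $\Gamma$ and all canonical correlations between groups. When the groups are given, it also preserves the projection statistics $\|P_{X_k}Y_j\|_F^2$ of \citet{liang}.

\begin{thm}\label{thm lower}
In the rotated model, let $\epsilon>0$, $\nu\to\infty$ and $(\cI+\epsilon)\nu\le\log N$. Then every estimator $\hat g$ satisfies
\[\P\big\{\err(\hat g)>Ne^{-(\cI+\epsilon)\nu}\big\}\to1 .\]
\end{thm}

The case $\cI=0$ is included. By Proposition \ref{prop generic} and averaging, every estimator also fails in this way along some deterministic sequence of Gaussian models that satisfy Assumptions \ref{as law}--\ref{as dense} with the same $\pi$, $\Gamma$ and $\Delta$. Theorems \ref{thm upper} and \ref{thm lower} therefore match in the minimax sense as well.

The proof rests on a bound for the likelihood. For a labeling $g'$ with the correct group sizes, put
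\[W_a(g')=\sum_{i:\,g'(i)=a}z_iz_i^\t,\qquad V_a(g')=W_a(g')-p_aI_n .\]
After $O$ is integrated out, the density of $Z$ given $g'$ is invariant under rotations within groups. It therefore has the form $L(W(g'))$, with one function $L$ for all $g'$. Let $\pi_N$ and $\Gamma_N$ have entries $p_a/N$ and $\|\Sigma^{ab}\|_F^2/N$, and define
\[\mathcal Q(g')=\frac1{4N}\sum_{a,b}\big(\diag(\pi_N)^{-1}-\Gamma_N^{-1}\big)_{ab}\,\langle V_a(g'),V_b(g')\rangle .\]
Write $g^{il}$ for the true labeling with the labels of $i$ and $l$ exchanged.

\begin{prop}\label{prop swap}
In the rotated model, suppose that $1\le\nu=O(\log N)$ and $a\sim b$. With probability tending to 1, uniformly over $i\in G_a$ and $l\in G_b$,
\[\log\frac{L(W(g^{il}))}{L(W(g))}\ge\mathcal Q(g^{il})-\mathcal Q(g)-o(1).\]
\end{prop}

Each $\langle V_a,V_b\rangle$ is a centered sum of squared sample covariances between two groups. This explains why no feature of $\Sigma$ other than $\pi$ and $\Gamma$ enters the exponent.

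\subsection{Thresholds for groups and blocks}
When $\cI>0$, set $n_*=\sqrt{N\log N/\cI}$. In the next two results, statements about the BBS are made under Assumptions \ref{as law}--\ref{as dense}, and statements about all estimators are made in the rotated model.

\begin{coro}\label{coro groups}
Suppose that $\cI>0$, and fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] If $n\ge(1+\epsilon)n_*$, the BBS recovers all groups exactly with probability tending to 1.
\item[(ii)] If $n\le(1-\epsilon)n_*$, every estimator does so with probability tending to 0.
\item[(iii)] If $n/\sqrt N\to\infty$, the BBS has $\err(\hat g)/N\to0$ in probability. If $n=O(\sqrt N)$, no estimator has this property.
\end{enumerate}
\end{coro}

The \emph{block support} of $B$ is the union of the sets $G_k\times G_{K+j}$ with $\Delta_{kj}=1$.

\begin{coro}\label{coro blocks}
Suppose that different covariate groups are uncorrelated, that $\Delta$ is fixed with distinct rows and distinct columns, and that $\liminf\|B_{kj}\|_F^2/N>0$ whenever $\Delta_{kj}=1$. Then $\cI>0$, and parts (i) and (ii) of Corollary \ref{coro groups} hold for exact recovery of the block support.
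\end{coro}

\begin{remark}
Corollary \ref{coro groups} allows correlated covariate groups. In that case a zero block of $B$ can have $\Gamma_{k,K+j}>0$. If some constant lies strictly above these values and strictly below those of the non-zero blocks, Step 4 recovers $\Delta$ with that constant in place of $\nu^{-1/4}$.
\end{remark}

\subsection{Two kinds of dense blocks}
We first consider blocks with independent entries.

\begin{coro}\label{coro gauss}
Let the design be standard Gaussian. Let the entries of $B$ be independent, with law $N(0,v_{kj}/N)$ in block $(k,j)$, where $\sum_k\pi_kv_{kj}<1$. Let the errors be independent Gaussians, with a common variance in each response group chosen so that $\tr\Sigma^{aa}=p_a$. If the variables are in uniformly random order, then Theorems \ref{thm upper} and \ref{thm lower} and their corollaries apply, with
\[16\,\cI=\min\Big\{\min_{k\ne k'}\sum_j\pi_{K+j}(v_{kj}-v_{k'j})^2,\ \min_{j\ne j'}\sum_k\pi_k(v_{kj}-v_{kj'})^2\Big\}.\]
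\end{coro}

Equal group sizes $p$ and $v_{kj}/N=\theta\Delta_{kj}/p$ give \eqref{eq headline}.

Next consider orthogonal blocks. Let $K=J$ and $Y_k=\sqrt\theta\,X_kO_k+\sqrt{1-\theta}\,E_k$, where $X_k$ and $E_k$ are standard Gaussian with $p$ columns and $O_k$ is Haar. Then $D_k=\theta e_{K+k}$ and $D_{K+k}=\theta e_k$, and $\Gamma$ is a direct sum of copies of $(p/N)\left(\begin{smallmatrix}1&\theta\\ \theta&1\end{smallmatrix}\right)$. Hence
\[n_*=\theta^{-1}\sqrt{8(1-\theta^2)\,p\log N}.\]
The factor $1-\theta^2$ comes from the off-diagonal entries of $\Gamma$. To place a covariate, the BBS uses its sample correlations with the other covariates, although their population values are all zero. They cancel part of the noise in its sample correlations with the responses.

\section{Conclusion}
Dense blocks can be selected without knowing the groups, from a sample whose size is close to the square root of the dimension. The exponent \eqref{eq I} determines both the best error rate and the exact recovery threshold, and a selector based on squared correlations attains it.

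Several cases are not covered. The number of groups is fixed. Assumption \ref{as dense} excludes covariances with visible individual entries, such as banded ones. When $\cI=0$, Theorem \ref{thm lower} shows that no multiple of $\sqrt{N\log N}$ suffices, but we do not find the correct order. For strongly correlated covariate groups we recover the groups, but not necessarily $\Delta$. The thresholds are asymptotic, and we report no numerical experiments.

\appendix
\section*{Appendix: Proofs}
Write $\ell=\log N$, and let $\Pi_a$ be the coordinate projection on $G_a$. An event is \emph{overwhelming} if its complement has probability $O(N^{-k})$ for every $k$. We often use the Hanson--Wright inequality \citep{rudelson}: for a standard Gaussian vector $\gamma$,
\[\P(|\gamma^\t A\gamma-\tr A|>x)\le2\exp\{-c\min(x^2/\|A\|_F^2,\ x/\|A\|)\}.\]

\begin{proof}[Proof of Proposition \ref{prop generic}]
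Rotations within groups preserve the spectrum, the block traces and the block Frobenius norms. Let $\tilde\Sigma=O^\t\Sigma O$, and let $\tilde S$ be the corresponding matrix of squares. Changing the sign of a column of $O$ does not affect $\tilde\Sigma\circ\tilde\Sigma$, so we may take each $O_a$ in $SO(p_a)$. On this product, a function that is $\kappa$-Lipschitz in Frobenius norm deviates from its mean by more than $x$ with probability at most $2\exp(-cNx^2/\kappa^2)$ \citep[Theorem 5.17]{meckes}.

Let $i\in G_a$, and let $o_i$ be column $i$ of $O$. The functions $\tilde\Sigma_{ii}$, $\tilde\Sigma_{il}$ for $l\ne i$, and $\sum_{l\in G_b}\tilde\Sigma_{il}^2=o_i^\t\Sigma\Pi_b\Sigma o_i$ are $C$-Lipschitz. Their means are $\tr\Sigma^{aa}/p_a$, $0$ and $\|\Sigma^{ab}\|_F^2/p_a$. With overwhelming probability, all of them are within $\ell/\sqrt N$ of their means. This gives the first two limits.

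By exchangeability, $\E\tilde S$ is constant off the diagonal within each block. Its row sums over groups converge to $D$, so $\|\E\tilde S-\bar S\|\to0$. Put $F=\tilde S-\E\tilde S$. On the event above, $\max|F_{il}|\le C\ell^2/N$. For $u,v\in\{-1,1\}^N$, the function $u^\t\tilde Sv$ is $C\sqrt N$-Lipschitz. A union bound over the $4^N$ pairs shows that, with overwhelming probability, $|u^\t Fv|\le C\sqrt N$ for all $u,v\in[-1,1]^N$. Hence
\[\|F\|^4\le\sum_{i,l}F_{il}\,(F_{l\cdot}FF_{\cdot i})\le CN^2(\ell^2/N)^3\sqrt N\to0.\qedhere\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop norm}]
Let $\zeta_s$ be row $s$ of $Z$, and let $\xi_s=\zeta_s\zeta_s^\t-\Sigma$. Then $\hat S-S$ is the off-diagonal part of
\begin{equation}\label{eq hoeff}
\frac2n\sum_s\Sigma\circ\xi_s+\frac1{n(n-1)}\sum_{s\ne t}\xi_s\circ\xi_t .
\end{equation}
Removing the diagonal at most doubles the norm. We have $\Sigma\circ\zeta_s\zeta_s^\t=\diag(\zeta_s)\Sigma\diag(\zeta_s)$, whose norm has second moment at most $C\ell^2$. By symmetrization and the matrix Khintchine inequality \citep[Theorem 4.1.1]{tropp}, the first term of \eqref{eq hoeff} has expected norm at most $C\sqrt{\ell^3/n}$.

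We reduce the second term to the case of independent variables by standard decoupling and comparison arguments \citep[Chapter 4]{ledoux}. Write $U\cx U'$ if $\E\Phi(U)\le\E\Phi(U')$ for all convex $\Phi$. Let $\gamma,\gamma'$ be independent standard Gaussian vectors.

Suppose that $\alpha$ and $\beta$ are symmetric scalars with $\P(|\alpha|>x)\le C\,\P(|\beta|>x)$ for all $x$, where $C\ge1$. Then $\alpha\cx C\beta$. Indeed, $\alpha\cx C\delta\alpha$ for an independent Bernoulli$(1/C)$ variable $\delta$, and $|\delta\alpha|$ is stochastically smaller than $|\beta|$. After symmetrization, this gives $\varepsilon_j\cx C\gamma_j$ and $\varepsilon_j^2-1\cx C\gamma_j\gamma'_j$.

By decoupling, the off-diagonal part of $\varepsilon\varepsilon^\t$ is dominated in this order by $4\varepsilon\varepsilon'^\t$, where $\varepsilon'$ is an independent copy, and hence by $C\gamma\gamma'^\t$. The diagonal part of $\varepsilon\varepsilon^\t-I$ is dominated by $C\diag(\gamma_j\gamma'_j)$. This matrix is the average of $C\gamma\gamma'^\t$ over simultaneous sign changes of the pairs $(\gamma_j,\gamma_j')$, so it too is dominated by $C\gamma\gamma'^\t$. Finally, $\Lambda\gamma\cx\sqrt\tau\gamma$. Therefore
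\[\xi_s\cx C(\Lambda\gamma)(\Lambda\gamma')^\t\cx C\tau\,\gamma\gamma'^\t .\]
The norm of the second sum in \eqref{eq hoeff} is convex in each $\xi_s$. Replacing the $\xi_s$ one at a time gives
\[\E\Big\|\sum_{s\ne t}\xi_s\circ\xi_t\Big\|\le C\,\E\big\|(\langle\phi_i,\phi'_l\rangle)_{i,l}\big\|,\qquad
\phi_i=(\gamma_{si}\gamma_{ti})_{s\ne t},\quad\phi'_l=(\gamma'_{sl}\gamma'_{tl})_{s\ne t}.\]
The $m=2N$ vectors $\phi_i,\phi_l'$ are independent and centered, and their one-dimensional marginals have $\psi_1$ norm at most $C$. The last matrix is a submatrix of their Gram matrix with zero diagonal, which we call $H$.

For such vectors, with largest Euclidean norm $\rho$, Theorem 5.1 of \citet{adamczak} states the following. For $0<\vartheta<1/4$, $x\ge1$ and $b=C\sqrt m\log(2/\vartheta)$,
\[\P\big(\|H\|\ge\max\{x^2b^2,\ xb\rho,\ 24\vartheta\rho^2\}\big)\le(1+3\log m)\exp\{-2x\sqrt m\log(2/\vartheta)\}.\]
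The right side is at most $e^{-x}$, and $\E\rho^2\le C(n+\ell)^2\le Cn^2$. Take $\vartheta=\nu^{-1/2}$. Integration and the Cauchy--Schwarz inequality give $\E\|H\|\le C(b^2+bn+\vartheta n^2)\le Cn^2\nu^{-1/2}\log\nu$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop tail}]
Let $A$ be diagonal, with $A_{ll}=w_{g(l)}$ for $l\ne i$ and $A_{ii}=0$. Put $\mu=\Sigma e_i$, $y_s=\zeta_{si}\zeta_s-\mu$ and $u_t=y_1+\dots+y_t$. Then
\begin{equation}\label{eq row}
w^\t T_i(g)=\mu^\t A\mu+\frac2n\mu^\t Au_n+\frac2{n(n-1)}\sum_td_t,\qquad d_t=y_t^\t Au_{t-1}.
\end{equation}
The first term is $w^\t D_{g(i)}+o(1)$ by Assumption \ref{as dense}. For every $v$, the variable $v^\t y_s$ is centered, with $\psi_1$ norm at most $C\|v\|$. By Bernstein's inequality, the second term exceeds $n^{-1/4}$ with probability at most $e^{-c\sqrt n}$.

Let $\kappa_j$ be the fourth cumulant of $\varepsilon_j$. The covariance of $y_s$ is
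\[\Omega=\Sigma_{ii}\Sigma+\mu\mu^\t+\Lambda\diag_j(\kappa_j\Lambda_{ij}^2)\Lambda^\t .\]
The last two terms have bounded nuclear norm. Hence $\|\Omega\|\le C$ and $\tr\{(A\Omega)^2\}=N(w^\t\Gamma w+o(1))$.

We next control the conditional variances of the $d_t$. For martingale differences $m_s$ in a Hilbert space and $r\ge2$, Burkholder's inequality gives $\|\sum m_s\|_{L^r}\le r(\sum\|m_s\|_{L^r}^2)^{1/2}$. Since $\|y_s\|_{L^r}\le Cr\sqrt N$, it follows that $\|u_t\|_{L^r}\le Cr^2\sqrt{nN}$.

For $H=I$ or $H=A\Omega A$, the martingale $u_t^\t Hu_t-t\tr(H\Omega)$ has increments $y_t^\t Hy_t-\tr(H\Omega)+2y_t^\t Hu_{t-1}$. Their $L^r$ norms are at most $Cr^3N$, so the martingale has $L^r$ norm at most $Cr^4\sqrt nN$. Take $r=\ell^3$. With probability at least $1-2ne^{-\ell^3}$, for all $t\le n$,
\begin{equation}\label{eq var}
\|u_t\|^2\le CnN,\qquad u_t^\t A\Omega Au_t\le tN\,w^\t\Gamma w+o(nN).
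\end{equation}

Let $\tilde d_t$ equal $d_t$ when \eqref{eq var} holds at time $t-1$, and 0 otherwise. Its conditional $\psi_1$ norm is at most $C\sqrt{nN}$. With $\lambda=x/(Nw^\t\Gamma w)$ we have $\lambda\sqrt{nN}\to0$, so successive conditioning gives
\[\log\E e^{\lambda\sum\tilde d_t}\le\frac{\lambda^2n^2N}4\,(w^\t\Gamma w+o(1))+Cn\lambda^3(nN)^{3/2}=\frac{\nu x^2}{4w^\t\Gamma w}+o(\nu).\]
Apply Markov's inequality to the event $\sum\tilde d_t\ge n^2(x-o(1))/2$. The two exceptional probabilities are negligible because $\nu\le\ell^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm upper}]
We may assume that $\epsilon<\cI$. By Proposition \ref{prop norm} and Assumption \ref{as dense}, $\omega=\|\hat S-\bar S\|\to0$ in probability.

\emph{Initialization.} Since $\bar S$ has rank at most $R$, the rank-$R$ approximation of $\hat S$ is within $2\sqrt{2R}\,\omega$ of $\bar S$ in Frobenius norm. The matrix of fitted centers is then within $C\omega$ of $\bar S$. Because $\cI>0$, rows of $\bar S$ from groups $a\sim b$ are at distance at least $c/\sqrt N$.

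Thus all but $C\omega^2N$ variables have a fitted center within one third of this distance from their own row of $\bar S$. Every group contains such variables, and there are only as many centers as groups. After renaming the labels, $g^0$ therefore has $o_P(N)$ errors. Since $\|S\|\le\tau^2$ and $\|\hat S-S\|=o_P(1)$, the estimates $\hat D$ and $\hat\Gamma$ of Step 2 are consistent.

\emph{Margins.} Write $T_i=T_i(g)$. For $a\sim b$, put $w_{ab}=\Gamma^{-1}(D_b-D_a)$ and $\rho_{ab}=w_{ab}^\t\Gamma w_{ab}\ge16\cI$. Call $i\in G_a$ \emph{bad} if $\|T_i-D_a\|>C_0$, or if
\[w_{ab}^\t(T_i-D_a)\ge(1-\delta)\rho_{ab}/2\quad\text{for some }b\sim a .\]
For large $C_0$ and small $\delta>0$, Proposition \ref{prop tail} bounds the probability of being bad by $e^{-(\cI-\epsilon/2)\nu}$. By Markov's inequality, the number $N_0$ of bad variables satisfies $2N_0\le Ne^{-(\cI-\epsilon)\nu}$ with probability tending to 1.

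Suppose that $i\in G_a$ is not bad. The criterion of Step 3, evaluated at $(T_i,D,\Gamma)$, is larger at $b$ than at $a$ by $\rho_{ab}-2w_{ab}^\t(T_i-D_a)\ge\delta\rho_{ab}$. Moreover, $T_i$ lies in a fixed bounded set. Hence there is a constant $\delta'>0$ such that $i$ is assigned correctly whenever $\|T_i(g')-T_i\|\le2\delta'$ and $(\hat D,\hat\Gamma)$ is within $\delta'$ of $(D,\Gamma)$.

\emph{Contraction.} Let $g'$ be any labeling with $m$ errors. Let $F$ be the difference of the $N\times R$ membership matrices of $g'$ and $g$, so that $\|F\|_F^2=2m$. The vectors $T_i(g')-T_i$ are the rows of $\bar SF+(\hat S-\bar S)F$. Each row of the first matrix has norm at most $Cm/N$. At most $2m\omega^2/\delta'^2$ rows of the second have norm above $\delta'$.

So if $Cm/N\le\delta'$ and $\omega$ is small, one iteration leaves at most $N_0+m/4$ errors. Both $N_0$ and the initial error are $o_P(N)$, so the condition on $m$ persists. The final error is an integer not exceeding $4N_0/3+1/N$, and is therefore at most $2N_0$.
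\end{proof}

\begin{proof}[Proof of Proposition \ref{prop swap}]
We condition on $g$ and write $W=W(g)$ and $V=V(g)$. In this proof and the next, $\pi$ and $\Gamma$ stand for $\pi_N$ and $\Gamma_N$, and subscripts $c,d$ are group labels. Note that $\sqrt N\le n\le C\sqrt{N\ell}$. Put
\begin{equation}\label{eq M}
h=e_a-e_b,\qquad w=(\diag(\pi)^{-1}-\Gamma^{-1})h,\qquad M=\frac1{2N}\sum_cw_cV_c .
\end{equation}
The exchange of $i$ and $l$ replaces $W$ by $W+hU=(W_c+h_cU)_c$, where $U=z_lz_l^\t-z_iz_i^\t$. Expanding $\mathcal Q$, we must show that
\begin{equation}\label{eq goal}
\log\frac{L(W+hU)}{L(W)}\ge\langle M,U\rangle+\frac{h^\t w}{4N}\|U\|_F^2-o(1).
\end{equation}

\emph{Step 1. The law of the data.} The rotation does not change $W$. Hence $W$ has the law of
\[(W_c)_{st}=\gamma_s^\t A_c\gamma_t,\qquad A_c=\Sigma^{1/2}\Pi_c\Sigma^{1/2},\]
where $\gamma_1,\dots,\gamma_n$ are independent $N(0,I_N)$ vectors. Here $\|A_c\|\le\tau$, $\tr A_c=p_c$ and $\tr(A_cA_d)=N\Gamma_{cd}$. By the Wishart change of variables \citep[Lemma 13.3.1]{anderson}, applied to each group, $W$ has the continuous density
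\begin{equation}\label{eq density}
f(W)=\text{const}\cdot L(W)\prod_c(\det W_c)^{(p_c-n-1)/2}.
\end{equation}
Given $W$, the data of the groups are independent. Those of group $c$ equal $W_c^{1/2}$ times a uniformly distributed matrix with orthonormal rows. We may thus write
\begin{equation}\label{eq rep}
z_i=(W_c/p_c)^{1/2}(I+H_c)^{-1/2}\eta_i\quad(i\in G_c),\qquad H_c=\frac1{p_c}\sum_{i\in G_c}(\eta_i\eta_i^\t-I),
\end{equation}
where the $\eta_i$ are independent $N(0,I_n)$ vectors, independent of $W$. By the Hanson--Wright inequality and a net of the sphere in $\mathbb R^n$, with overwhelming probability,
\begin{equation}\label{eq basic}
\|V_c\|/N+\|H_c\|\le C\sqrt{n/N},\qquad \eta_i^\t\eta_l=n\mathbf 1\{i=l\}+O(\sqrt n\,\ell)
\end{equation}
for all $c,i,l$. The last estimate then holds for $z_i^\t z_l$ as well.

Call a symmetric matrix $U$ \emph{admissible} if $\|U\|_F\le2n$ and $|\tr U|\le n^{2/3}$. On the event \eqref{eq basic}, every exchange gives an admissible $U$, and $W_c\pm U$ is positive definite for every admissible $U$. Steps 2--4 prove that, with overwhelming probability, \eqref{eq goal} holds for all admissible $U$ supported on the upper left $2\times2$ corner. We identify such a $U$ with its corner.

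\emph{Step 2. A conditional local limit theorem.} Let $x=(x_c)_c$ be the collection of $2\times2$ corners of the $V_c$. It lies in the Euclidean space $\mathbb S$ of $R$-tuples of symmetric $2\times2$ matrices, which has dimension $3R$ and norm $|\cdot|$. Let $W'$ be the collection of all other entries of $W$.

Let $\mathsf P$ project on the span of $\{A_c\gamma_s:c\le R,\ s\ge3\}$, which has dimension at most $Rn$. Let $\mathcal F$ be generated by $\mathsf P\gamma_1$, $\mathsf P\gamma_2$ and $\gamma_3,\dots,\gamma_n$. Then $W'$ is $\mathcal F$-measurable. Given $\mathcal F$, the vector $\gamma=(\gamma_1,\gamma_2)$ has the law of $m+\mathsf Q\gamma'$, where $m=(\mathsf P\gamma_1,\mathsf P\gamma_2)$, $\mathsf Q=I_2\otimes(I-\mathsf P)$ and $\gamma'\sim N(0,I_{2N})$.

For $t\in\mathbb S$, put $A(t)=\sum_ct_c\otimes A_c$ and
\[q(t)=\sum_{c,d}\Gamma_{cd}\langle t_c,t_d\rangle,\qquad q^*(t)=\sum_{c,d}(\Gamma^{-1})_{cd}\langle t_c,t_d\rangle .\]
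Then $\langle t,x\rangle=\gamma^\t A(t)\gamma-\tr A(t)$, with $\|A(t)\|\le C|t|$ and $\tr\{A(t)^2\}=Nq(t)\ge cN|t|^2$. Conditionally on $\mathcal F$,
\[\langle t,x\rangle=\alpha(t)+2\beta(t)^\t\gamma'+\gamma'^\t A'(t)\gamma'-\tr A'(t),\]
where
\[A'(t)=\mathsf QA(t)\mathsf Q,\qquad\beta(t)=\mathsf QA(t)m,\qquad\alpha(t)=m^\t A(t)m-\tr\{(I-\mathsf Q)A(t)\}.\]
Let $\mathcal G\in\mathcal F$ be the event that $\|m\|^2\le Cn$ and $|\alpha(t)|\le\sqrt n\,\ell\,|t|$ for all $t$. It is overwhelming, by the Hanson--Wright inequality applied to a basis of $\mathbb S$ conditionally on $\gamma_3,\dots,\gamma_n$.

The matrix $A(t)-A'(t)$ has rank $O(n)$, so $\tr\{A'(t)^2\}=Nq(t)+O(n|t|^2)$. On $\mathcal G$, the conditional cumulant generating function of $x$ is therefore
\begin{align}
\psi(t)&=\alpha(t)+\sum_{k\ge2}\frac{2^{k-1}}k\tr\{A'(t)^k\}+2\beta(t)^\t(I-2A'(t))^{-1}\beta(t)\nonumber\\
&=Nq(t)+O\big(\sqrt n\,\ell\,|t|+n|t|^2+N|t|^3\big).\label{eq cgf}
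\end{align}
This holds for all real or complex $t$ with $|t|\le c$, with $q$ extended bilinearly. The remainder is $o(1)$ when $|t|\le C\ell/\sqrt N$.

We also need a bound for large frequencies. For real $t$ with $|t|\le c$, tilting by $e^{\langle t,x\rangle}$ leaves $\gamma'$ Gaussian, with covariance between $I/2$ and $2I$. Under the tilted law, $\langle u,x\rangle$ is a polynomial of degree two in standard Gaussian variables. The eigenvalues $\lambda_j$ of its quadratic part satisfy $|\lambda_j|\le C|u|$ and $\sum\lambda_j^2\ge cN|u|^2$. Linear terms can only reduce the modulus of its characteristic function. By concavity of the logarithm, for all $u\in\mathbb S$,
\begin{equation}\label{eq cf}
\big|\E(e^{\langle t+\mathrm iu,x\rangle}\mid\mathcal F)\big|\le e^{\psi(t)}\prod_j(1+4\lambda_j^2)^{-1/4}\le e^{\psi(t)}(1+|u|^2)^{-cN}.
\end{equation}

Fix $y\in\mathbb S$ with $|y|\le2\sqrt N\ell$, and take $t_c=\sum_d(\Gamma^{-1})_{cd}\,y_d/(2N)$. Fourier inversion gives the conditional density
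\[f(y\mid\mathcal F)=(2\pi)^{-3R}\int_{\mathbb S}\E(e^{\langle t+\mathrm iu,x\rangle}\mid\mathcal F)\,e^{-\langle t+\mathrm iu,y\rangle}\,du .\]
For this $t$ we have $Nq(t+\mathrm iu)-\langle t+\mathrm iu,y\rangle=-q^*(y)/(4N)-Nq(u)$. Use \eqref{eq cgf} on $|u|\le\ell/\sqrt N$ and \eqref{eq cf} elsewhere. The integral of $(1+|u|^2)^{-cN}$ over the second region is $o(N^{-3R/2})$, whereas $\int e^{-Nq(u)}du\asymp N^{-3R/2}$. Thus, uniformly on $\mathcal G$ and in $|y|\le2\sqrt N\ell$,
\begin{equation}\label{eq llt}
f(y\mid\mathcal F)=(1+o(1))\varphi(y),\qquad\varphi(y)=c_N\exp\{-q^*(y)/(4N)\},
\end{equation}
where $c_N$ is deterministic.

\emph{Step 3. Removing the conditioning.} By Markov's inequality, $\P(\mathcal G\mid W')$ and $\P(\mathcal G\mid W)$ both exceed $1-1/N$ with overwhelming probability. The event $|x|\le\sqrt N\ell$ is overwhelming too. On these events, averaging \eqref{eq llt} over $\mathcal G$ given $W'$ shows that
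\[f(y\mid W')\ge(1-o(1))\varphi(y)\qquad\text{for }|y|\le2\sqrt N\ell .\]
This holds for almost every such $y$, and then for all of them by continuity. At the observed corner, Bayes' formula gives
\[f(x\mid W')\,\P(\mathcal G\mid W)=\E\{f(y\mid\mathcal F)\mathbf 1_{\mathcal G}\mid W'\}\big|_{y=x}\le(1+o(1))\varphi(x).\]
The collections $W+hU$ and $W$ share the same $W'$, and $|x+hU|\le2\sqrt N\ell$. Hence
\begin{equation}\label{eq fratio}
\log\frac{f(W+hU)}{f(W)}\ge-\frac{q^*(x+hU)-q^*(x)}{4N}-o(1).
\end{equation}

\emph{Step 4. The determinants.} Let $\zeta_s=\Sigma^{1/2}\gamma_s$, and let $\mathsf P_c$ project on the span of $\Pi_c\zeta_3,\dots,\Pi_c\zeta_n$. The Schur complement of the lower right block of $W_c$ is
\[\Theta_c=p_cI_2+x_c-(\zeta_s^\t\mathsf P_c\zeta_{s'})_{s,s'\le2},\]
and $\det(W_c+h_cU)/\det W_c=\det(\Theta_c+h_cU)/\det\Theta_c$. By the Hanson--Wright inequality, with overwhelming probability,
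\[\Theta_c=r_cI_2+x_c+O(\sqrt n\,\ell),\qquad r_c=p_c-\tr(\mathsf P_c\Sigma)=p_c+O(n).\]
Expand $\log\det$ to second order around $r_cI_2$, and use $(p_c-n-1)/r_c=1+O(n/N)$. This gives
\[\frac{p_c-n-1}2\log\frac{\det(W_c+h_cU)}{\det W_c}=\frac{h_c\tr U}2-\frac{\|x_c+h_cU\|_F^2-\|x_c\|_F^2}{4p_c}+o(1).\]
Up to powers of $\ell$, the error here is of order $n|\tr U|/N+n^{3/2}/N+N^{-1/2}$, which tends to zero for admissible $U$. Sum over $c$. The trace terms cancel because $\sum_ch_c=0$. By \eqref{eq density}, subtracting the sum from \eqref{eq fratio} gives \eqref{eq goal}.

\emph{Step 5. Planes chosen by the data.} The function $L$ and the law of $W$ are invariant under simultaneous orthogonal conjugation of the $W_c$. So for any fixed plane in $\mathbb R^n$, \eqref{eq goal} holds for all admissible $U$ with range in that plane, except on an event of probability at most $\varsigma_N$. Here $\varsigma_N$ does not depend on the plane and is $O(N^{-k})$ for every $k$. The same is true for the plane spanned by two standard Gaussian vectors independent of $W$.

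Let $i\in G_a$ and $l\in G_b$. Given $W$, the directions of $z_i$ and $z_l$ are independent, and they are distributed as the directions of $N(0,W_a/p_a)$ and $N(0,W_b/p_b)$ vectors. When $\|V_c\|\le C\sqrt{nN}$, the likelihood ratio of $N(0,W_c/p_c)$ to $N(0,I_n)$ has second moment
\[\det(I-V_c^2/p_c^2)^{-1/2}\le e^{C\nu}\le N^{C}.\]
By the Cauchy--Schwarz inequality, the probability that \eqref{eq basic} holds and \eqref{eq goal} fails for the pair $(i,l)$ is at most $N^C\sqrt{\varsigma_N}$. A union bound over the pairs completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm lower}]
Choose $a\sim b$ attaining the minimum in \eqref{eq I}, and keep the notation \eqref{eq M}--\eqref{eq basic}. We have $\Gamma w=\Gamma\diag(\pi)^{-1}h-h\to D_a-D_b$, so $w^\t\Gamma w\to16\cI$.

\emph{Step 1. Independent scores.} Put $M_c=W_c^{1/2}MW_c^{1/2}/p_c$. On the event \eqref{eq basic}, $\|M_c\|\le C\sqrt{n/N}$ and $(I+H_c)^{-1/2}=I-H_c/2+O(n/N)$. By \eqref{eq rep}, for $i\in G_c$,
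\[z_i^\t Mz_i=\eta_i^\t M_c\eta_i-\eta_i^\t M_cH_c\eta_i+O(\nu\sqrt{n/N}).\]
The $i$th summand of $H_c$ contributes $O(\nu\sqrt{n/N})$ to the middle term. Given $W$ and $\eta_i$, the other summands contribute an average of independent centered variables with $\psi_1$ norm at most $C\|M_c\eta_i\|\|\eta_i\|\le Cn\sqrt{n/N}$. By Bernstein's inequality, this average is $O(\ell n^{3/2}/N)=o(1)$ with overwhelming probability. Hence, uniformly in $i$,
\[z_i^\t Mz_i=\tr M_c+\chi_i+o(1),\qquad\chi_i=\eta_i^\t M_c\eta_i-\tr M_c .\]
The scores $\chi_i$ are independent given $W$.

The off-diagonal part of $\langle V_c,V_d\rangle/\{n(n-1)N\}$ is a U-statistic. Its kernel $(\gamma_s^\t A_c\gamma_t)(\gamma_s^\t A_d\gamma_t)/N$ has mean $\Gamma_{cd}$ and bounded variance. The diagonal part is $O_P(1/n)$. So $\langle V_c,V_d\rangle=n^2N(\Gamma_{cd}+o_P(1))$, and consequently
\[2\|M_c\|_F^2=(8\cI+o_P(1))\nu,\qquad\tr M_c=\tr M+\frac{\langle M,V_c\rangle}{p_c}=\tr M+\frac{\nu(\Gamma w)_c}{2\pi_c}+o_P(\nu).\]
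Every exchange has $\|U\|_F^2=(2+o(1))n^2$, and
\[h^\t w-\frac{(\Gamma w)_a}{\pi_a}+\frac{(\Gamma w)_b}{\pi_b}=-(\Gamma w)^\t(\diag(\pi)^{-1}-\Gamma^{-1})h=-w^\t\Gamma w .\]
Substituting into \eqref{eq goal}, we obtain, uniformly over $i\in G_a$ and $l\in G_b$,
\begin{equation}\label{eq lr}
\log\frac{L(W(g^{il}))}{L(W(g))}\ge\chi_l-\chi_i-8\cI\nu-o_P(\nu).
\end{equation}

\emph{Step 2. Many ambiguous variables.} Let $\delta=\epsilon/4$. Condition on $W$ in a set, of probability tending to 1, on which $\|M_c\|=o(1)$ and $2\|M_c\|_F^2=(8\cI+o(1))\nu$. Let $\chi$ be $\chi_l$ with $l\in G_b$, or $-\chi_i$ with $i\in G_a$.

Diagonalizing $M_c$ shows that $\log\E e^{\chi/2}=(\cI+o(1))\nu$. Under the law tilted by $e^{\chi/2}$, the variable $\chi$ has mean $(4\cI+o(1))\nu$ and variance $O(\nu)$. The event $|\chi-4\cI\nu|\le\delta\nu$ therefore has tilted probability at least $1/2$. Undoing the tilt gives
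\[\P\{\chi\ge(4\cI-\delta)\nu\mid W\}\ge\tfrac12e^{(\cI+o(1))\nu}e^{-(4\cI+\delta)\nu/2}\ge e^{-(\cI+\delta)\nu}.\]

Put $m_0=Ne^{-(\cI+2\delta)\nu}$ and $k_0=Ne^{-(\cI+\epsilon)\nu}$, so that $m_0\ge k_0\ge1$. In each of the two groups, the number of indices with $\chi\ge(4\cI-\delta)\nu$ is conditionally binomial, with mean at least $ce^{\delta\nu}m_0$. By \eqref{eq lr}, the pair $(g,Z)$ has the following property with probability tending to 1:
\begin{quote}
There are sets $\mathcal A\subset G_a$ and $\mathcal B\subset G_b$, each of size at least $2m_0$, such that $L(W(g^{il}))\ge e^{-3\delta\nu}L(W(g))$ for all $i\in\mathcal A$ and $l\in\mathcal B$.
\end{quote}

\emph{Step 3. Counting exchanges.} Fix $Z$ and the value of $\hat g$. The prior on labelings is uniform, so the posterior is proportional to $L(W(\cdot))$. Let $\mathcal C$ be the set of labelings that have the property above and differ from $\hat g$ in at most $k_0$ places.

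For $g\in\mathcal C$, at least $m_0^2$ pairs $(i,l)\in\mathcal A\times\mathcal B$ satisfy $\hat g(i)=a$ and $\hat g(l)=b$. For such a pair, $g^{il}$ differs from $\hat g$ in at most $k_0+2\le3k_0$ places, and $i$ and $l$ are two of them. Any given labeling thus arises from at most $9k_0^2$ such triples $(g,i,l)$. It follows that
\[m_0^2e^{-3\delta\nu}\sum_{g\in\mathcal C}L(W(g))\le9k_0^2\sum_{g'}L(W(g')).\]
The posterior probability of $\mathcal C$ is at most $9e^{(7\delta-2\epsilon)\nu}=9e^{-\epsilon\nu/4}\to0$. Apply this to each of the $K!\,J!$ renamings of $\hat g$, and average over $Z$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro groups}]
In case (i), $Ne^{-(\cI-\epsilon')\nu}<1$ for some $\epsilon'>0$, and Theorem \ref{thm upper} applies. For the negative statements, an estimator may ignore rows, so we are free to increase $n$. In case (ii), take $n=\lfloor(1-\epsilon)n_*\rfloor$ and apply Theorem \ref{thm lower} with a small $\epsilon'$.

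The first half of (iii) follows from Theorem \ref{thm upper}. For the second half, suppose that $\P\{\err(\hat g)\le\delta_NN\}\to1$, where $1/N\le\delta_N\to0$. Increase $n$ so that $\nu\to\infty$ slowly enough for $e^{-(\cI+1)\nu}\ge\delta_N$. This contradicts Theorem \ref{thm lower}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro blocks}]
Here $\Sigma^{k,K+j}=\Sigma^{kk}B_{kj}$. This block vanishes if $\Delta_{kj}=0$, and $\Gamma_{k,K+j}>0$ otherwise. Distinct rows and columns of $\Delta$ therefore give distinct profiles, so $\cI>0$.

When the groups are recovered exactly, the entry $\hat\Gamma_{k,K+j}$ in Step 4 is within $\|\hat S-S\|$ of $\|\Sigma^{k,K+j}\|_F^2/N$. By Proposition \ref{prop norm} this error is $o_P(\nu^{-1/4})$, so $\hat\Delta=\Delta$ with probability tending to 1. Conversely, the block support determines both groupings, so part (ii) carries over.
\end{proof}

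\begin{proof}[Proof of Corollary \ref{coro gauss}]
With probability tending to 1, $\|B\|\le C$ and the error variances are bounded away from zero. The spectrum of $\Sigma$ is then bounded above and below. Let $\pi_X$ and $\pi_Y$ be the diagonal matrices of the covariate and response proportions. The law of large numbers for U-statistics of the columns of $B$ gives Assumption \ref{as cov} in probability, with
\[\Gamma=\begin{pmatrix}\pi_X&\pi_Xv\pi_Y\\ \pi_Yv^\t\pi_X&\pi_Y+\pi_Yv^\t\pi_Xv\pi_Y\end{pmatrix}.\]
The law of $\Sigma$ is invariant under rotations within groups. The model is thus a mixture of rotated models, and Proposition \ref{prop generic} gives Assumption \ref{as dense} in probability. Both theorems apply conditionally, along almost surely convergent subsequences.

Finally, $D_k=(0,\pi_Yv^\t e_k)$ and $D_{K+j}=\Gamma\,(ve_j,0)$, and the lower right block of $\Gamma^{-1}$ is $\pi_Y^{-1}$. Substituting into \eqref{eq I} gives the formula.
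\end{proof}

\end{document}
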